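# Dominance, Replication, and Priceless Experiments in Learning Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rational learner may use a strictly dominated strategy as an experiment. We ask which strategies a learning model can nevertheless delete, in finite games without chance moves. Let $v$ exceed a player's payoffs, and allow her to be given further options that pay at most $v$. A set of informative strategies is never needed, for any such options, prior, and discount factor, if and only if the feedback of each can be reproduced exactly, at no greater expected opportunity cost, by playing the remaining strategies a random number of times. Whether some finite fine achieves this depends only on the feedback. We give finite tests for two-player games and for games with observed terminal nodes. When both conditions hold, we also determine whether a finite fine suffices with no options added. It is not enough that the remaining strategies identify the opponent's play: in one such game, for any non-doctrinaire prior and any fine, all sufficiently patient agents use the fined strategy with positive probability.

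**Keywords:** learning in games, dominance, experimentation, terminal node partitions, Bernoulli factories

## 1 Introduction

In a game played once, dominance identifies the strategies that a Bayesian player can do without (Pearce (1984)). This fails when players are learning how others play. Following a suggestion of Fudenberg and Levine (1993), Clark, Fudenberg, and He (2022), henceforth CFH, show that a strictly dominated strategy can be the cheapest experiment, and that its use can overturn forward induction. They also observe that a learner never uses a *doubly dominated* strategy, one that pays less than another strategy with the same feedback.

We ask where the boundary between these two cases lies. Which strategies can every Bayesian learner do without? In particular, does a dominated strategy always become irrelevant once it is made costly enough? The answer matters for models where agents know their opponents' payoffs. Fudenberg and He (2020) study such a model for signaling games, but CFH point out that in general games an agent who rules out dominated strategies may then see them played. One first needs to know which strategies can safely be ruled out.

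The answer turns on *replicas*. A replica of a strategy plays other strategies for a random number of periods, and then reports an observation with exactly the distribution that the strategy would have generated, whatever the opponents' play. Proposition 2 shows that having a sufficiently cheap replica is the exact dominance criterion for learners, provided the criterion must survive giving the player additional options with payoffs below a given bound. A mixed version of double dominance is the limit as the bound grows. Proposition 4 gives finite tests for the existence of a replica with bounded expected length, for two players with any terminal node partition and for any number of players with observed terminal nodes. Propositions 5 and 6 give conditions under which no fine deters a strategy in a two-player game with no options added. These conditions are also necessary when terminal nodes are observed.

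Proposition 2 uses a separation argument in the tradition of Blackwell (1953). Greenshtein (1996) and Li and Liu (2026) compare experiments that can be sampled sequentially, and Bloedel and Zhong (2025) study the cheapest sequential way to acquire given information. Here the experiments are strategies whose payoffs depend on the unknown play, there is no terminal decision, and a single replica must work up to the boundary of the strategy space. The boundary is what separates our test from the observability conditions of partial monitoring (Bartók et al. (2014)). Fudenberg and He (2026a) bound the regret of patient Bayesian learners, and Fudenberg and He (2026b) compute experimentation frequencies in signaling games under independent priors. We know of no earlier characterization of the strategies that learners never need.

## 2 Informal Overview

Agents play a fixed game against randomly drawn opponents. They believe the distribution of opponent play is constant, and learn about it from the feedback in their own matches. We single out a set $D$ of player 1's strategies and charge a fine $c\ge0$ each time she uses one of them. The case $c=0$ is the original game. We call $D$ *dispensable* if no agent, whatever her prior and patience, would lose from being forbidden to use it.

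An agent who wants the information in a forbidden strategy can run a replica and then act as though its report were real. This takes time, which is costly because she could be using her best option. If no option pays more than $v$, a period that yields $u$ costs her at most $v-u$. A replica dominates a strategy when these costs, summed over the replica's length, are in expectation no greater than the cost of playing the strategy once.

## 3 Examples

In CFH's first example, the dominated strategy has the same feedback as an undominated one, so a large fine makes it doubly dominated. In the next two examples no fine does so.

### 3.1 An Experiment That Can Be Replicated

P2 hides in one of $n\ge3$ boxes. P1 can open one box, which pays $1$ if P2 is there and $0$ otherwise, and reveals nothing else. She can also **Peek**, which pays $0$ and reveals P2's box.

Suppose P1 opens a uniformly random box each period until she first finds an opponent, and reports that box. The report has the distribution of P2's play, so this is a replica of **Peek**. It takes $n$ periods on average and earns a total of $1$.

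**Claim 1.** *For $v>1$, **Peek** is $v$-dominated (Definition 2) if and only if $c\ge(n-1)v-1$. In particular, it is dispensable at any fine above $n-2$. No replica of **Peek** has bounded length.*

### 3.2 An Experiment That No Fine Deters

In the following game, the last column lists what P1 observes.

| | **L** | **M** | **R** | Feedback |
|---|---|---|---|---|
| **Out** | $0$ | $0$ | $0$ | none |
| **In** | $1$ | $-1$ | $-1$ | whether P2 played **L** |
| **Ask** | $-1/10$ | $-1/10$ | $-1/10$ | whether P2 played **R** |
| **Spy** | $-1$ | $-1$ | $-1$ | whether P2 played **M** |

*Figure 1: P1's payoffs and feedback. P2's payoffs are arbitrary.*

**Spy** is strictly dominated. It also looks redundant, since **In** and **Ask** together identify P2's mixed strategy.

**Claim 2.** *In Figure 1, fix any non-doctrinaire prior and any fine on **Spy**. If the effective discount factor is close enough to $1$, every optimal policy plays **Spy** with positive probability.*

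Consider an agent who often sees **R** and wants to be sure that **In** is unprofitable. The hardest possibility to exclude with **Ask** is that P2s divide evenly between **L** and **R** and almost never play **M**. Direct sightings of **M** are overwhelming evidence against this, and only **Spy** provides them.

## 4 The Learning Model

We use the model of CFH. The stage game $G$ is a finite extensive form with perfect recall and no chance moves. Let $S$ be P1's set of pure strategies, $\Omega$ the set of her opponents' pure strategy profiles, and $\Theta$ the set of their behavior strategy profiles. Each $\theta\in\Theta$ induces a distribution on $\Omega$, also written $\theta$.

After each match, P1 sees which cell of her terminal node partition was reached. For each $t\in S$ this induces a partition $\mathcal Q_t$ of $\Omega$, whose elements we call the *events* of $t$. An agent who plays $t$ against $\theta$ sees $B\in\mathcal Q_t$ with probability $\theta(B)$, independently across periods. She observes her payoff, so $u(t,\cdot)$ is constant on each event of $t$. A strategy is *informative* if it has at least two events.

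Agents survive with probability $\gamma<1$ and discount by $\delta<1$, so their effective discount factor is $\beta=\delta\gamma$. A prior $g$ on $\Theta$ is *non-doctrinaire* if it has a density that is positive on the interior. It may correlate play at different information sets. Policies are optimal after every history. In a steady state, the agents' policies generate the aggregate play that they face, and a share $1-\gamma$ of each population is newborn.

Fix a nonempty set $D\subsetneq S$ of informative strategies, and let $T=S\setminus D$. A *$T$-event* is an event of some strategy in $T$. Given the fine $c$, let $V(g,\beta)$ be the highest expected discounted payoff, and $V^-(g,\beta)$ the highest among policies that avoid $D$.

**Definition 1.** $D$ is **needed** at $(g,\beta)$ if $V(g,\beta)>V^-(g,\beta)$. It is **dispensable** if it is not needed for any non-doctrinaire $g$ and any $\beta\in[0,1)$.

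When $D$ is needed, every optimal policy uses it with positive probability. Up to ties, dispensability says that $D$ never appears in a steady state.

**Proposition 1.** *If $D$ is dispensable at fine $c$, then at every higher fine it has probability $0$ in every steady state, for all non-doctrinaire priors, $\delta$, and $\gamma$. If $D$ is not dispensable at fine $c$, there are a non-doctrinaire P1 prior and a $\beta$ such that, at that fine, $D$ has probability at least $1-\gamma$ in every steady state with $\delta\gamma=\beta$.*

## 5 Replication and Dominance

### 5.1 A Dominance Criterion for Learners

Fix $s\in D$. A *plan* is a possibly randomized rule that, given its past plays and observations, either plays a strategy in $T$ or stops and reports an event of $s$. Write $t_1,\dots,t_N$ for its plays. Throughout, $v$ is a number greater than all of P1's payoffs in $G$.

**Definition 2.** A **replica** of $s$ is a plan that, for every $\theta\in\Theta$, reports each $A\in\mathcal Q_s$ with probability $\theta(A)$. The strategy $s$ is **replicable** if it has a replica with $\sup_\theta\mathbb E_\theta N<\infty$. It is **$v$-dominated** at fine $c$ if it has a replica with
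$$
\mathbb E_\theta\sum_{n=1}^N\big(v-u(t_n,\theta)\big)\le v-u(s,\theta)+c\qquad\text{for all }\theta\in\Theta. \tag{1}
$$

Because $s$ is informative, each of its events has probability $0$ under some $\theta$. A replica therefore never stops before playing, so $N\ge1$.

Ordinary dominance survives when a player is given more options, and we ask the same of dispensability. In a *$v$-extension* of $G$, P1 first chooses between $G$ and finitely many (possibly zero) other finite games. These share no information sets with $G$ and pay her at most $v$. Her feedback in $G$ is unchanged, and we identify the strategies that enter $G$ with $S$. Policies that avoid $D$ may use the new options.

One extension will be enough to test. The *betting extension* $G^v$ adds $\max_{s\in D}|\mathcal Q_s|$ bets. After each bet, an opponent chooses at a separate information set whether P1 wins and gets $v$, or loses and gets $v-1$.

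**Proposition 2.** *For any number of players, terminal node partition, and fine, the following are equivalent.*

1. *Every $s\in D$ is $v$-dominated.*
2. *$D$ is dispensable in every $v$-extension of $G$, including $G$ itself.*
3. *$D$ is dispensable in $G^v$.*

The main step is that (3) implies (1). If $s$ has no cheap replica, a separation argument yields a statistical decision problem in which one observation from $s$ beats every way of sampling from $T$. We encode its losses in the odds of the bets, on the scale $1-\beta$. Differences of this size matter over the agent's horizon, but are too small to detect by betting. She must learn about them inside $G$.

The proposition places double dominance, and says when a finite fine is enough.

**Proposition 3.**

*(a) At a given fine $c$, $D$ is dispensable in every $v$-extension for every $v$ if and only if, for each $s\in D$, there is an $\alpha\in\Delta(T)$ such that $u(\alpha,\omega)\ge u(s,\omega)-c$ for all $\omega$, and $\mathcal Q_t$ refines $\mathcal Q_s$ whenever $\alpha(t)>0$.*

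*(b) For given $v$, some fine makes $D$ dispensable in every $v$-extension if and only if every $s\in D$ is replicable.*

The condition in (b) depends on neither $v$ nor the payoffs.

### 5.2 Which Strategies Are Replicable?

Replicas may need unboundedly many periods, but in two leading cases replicability can be checked directly.

**Proposition 4.**

*(a) With two players and any terminal node partition, $s$ is replicable if and only if every event $A$ of $s$ satisfies*
$$
\mathbf 1_A\in\operatorname{span}\{\mathbf 1_B: B\text{ is a }T\text{-event and }B\subseteq A\}. \tag{2}
$$
*With more players, this condition remains sufficient.*

*(b) With any number of players, suppose P1 observes terminal nodes. Then $s$ is replicable if and only if, whenever $(s,\omega)$ reaches an opponent information set with at least two actions, $(t,\omega)$ reaches it for some $t\in T$.*

Without the requirement $B\subseteq A$, condition (2) would only say that $T$ identifies the probability of $A$. The difference concerns rare events. A probability of order $\epsilon$ can be estimated to within a fixed proportion from about $1/\epsilon$ direct observations. As the difference of two large probabilities, it takes about $1/\epsilon^2$. In Figure 1, the event $\{\mathbf M\}$ contains no $T$-event, so **Spy** is not replicable.

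The coefficients in (2) may be negative. To subtract probabilities exactly we use a *Bernoulli factory*, which turns tosses of a coin with unknown bias into a toss of a coin with a related bias (Keane and O'Brien (1994), Nacu and Peres (2005), Huber (2016)).

## 6 Priceless Experiments in Two-Player Games

The converse in Proposition 2 adds bets and tailors the prior to the discount factor. With two players we can often do without both. Give the densities on $\Theta$ the $L^1$ metric, and call a set of them *generic* if it contains a countable intersection of open dense sets.

**Definition 3.** $D$ is **priceless** if there is a generic set of non-doctrinaire priors such that, for each of them and every fine, $D$ is needed along a sequence $\beta\to1$.

Say that $T$ *has a dominant strategy* if some $t\in T$ maximizes $u(\cdot,\omega)$ over $T$ for every $\omega$.

**Proposition 5.** *Suppose there are two players.*

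*(a) If $T$ has no dominant strategy, and the indicator of some event of some $s\in D$ lies outside the span of the indicators of all $T$-events, then $D$ is priceless in $G$.*

*(b) Suppose $T$ contains both an informative and an uninformative strategy, and some $s\in D$ is not replicable. Then the normal form with feedback $(\mathcal Q_t)_{t\in S}$ has P1 payoffs, constant on events, for which every strategy in $D$ is strictly dominated and $D$ is priceless.*

Thus when $T$ includes an uninformative strategy such as **Out** and some informative one, (2) is exactly the condition under which a finite fine exists for every payoff assignment. With observed terminal nodes, the default in CFH, we can answer the question for each payoff assignment separately.

**Proposition 6.** *In a two-player game where P1 observes terminal nodes, some fine makes $D$ dispensable if and only if either (i) $T$ has a dominant strategy, or (ii) every P2 information set with at least two actions that can be reached using $D$ can also be reached using $T$. Otherwise $D$ is priceless.*

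It does not matter whether play at the additional information set affects anyone's payoff. An agent can value it solely for what she thinks it reveals about play elsewhere.

## 7 Conclusion

A learning model can delete a strategy whose feedback can be reproduced cheaply enough, and no weaker condition is robust to additional options with bounded payoffs. This identifies strategies to which opponents who know a player's payoffs and feedback can safely assign probability $0$, up to ties.

We have not computed the smallest sufficient fine in a given game without added options, and we have no finite test of replicability for three or more players with coarse partitions. Our results also concern whether a strategy is used at all. Its effect on patiently stable outcomes depends on its frequency relative to other experiments, which we have not determined.

# Appendix

## A Omitted Proofs

Let $\mathrm{KL}_t(\theta,\theta')=\sum_{B\in\mathcal Q_t}\theta(B)\log(\theta(B)/\theta'(B))$ and $\mathrm{Hel}_t(\theta,\theta')=\sum_{B\in\mathcal Q_t}\big(\sqrt{\theta(B)}-\sqrt{\theta'(B)}\big)^2$. We use three standard facts.

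- $\mathrm{Hel}_t\le \mathrm{KL}_t\le\sum_B(\theta(B)-\theta'(B))^2/\theta'(B)$.
- If a rule plays each $t$ a number of times $N_t$ with finite mean, the divergence between the laws of its record under $\theta$ and $\theta'$ is $\sum_t\mathbb E_\theta[N_t]\,\mathrm{KL}_t(\theta,\theta')$. No function of the record has a larger divergence.
- Total variation distance is at most $\sqrt{\mathrm{KL}/2}$ (Pinsker's inequality).

With two players, Kuhn's theorem lets us treat any distribution on $\Omega$ as an element of $\Theta$. For a vector $m\in\mathbb R^\Omega$, write $m(B)=\sum_{\omega\in B}m(\omega)$.

**Lemma 1.** *For fixed $\beta$ and $c$, $V$ and $V^-$ are weakly continuous on the set of all priors. Hence if $V>V^-$ at some prior, $D$ is not dispensable.*

*Proof.* Under any policy, the total variation distance between the laws of the first $n$ periods under $\theta$ and $\theta'$ is at most $n$ times that between the induced distributions on $\Omega$. So discounted payoffs are bounded and Lipschitz in $\theta$, uniformly over policies. A supremum of integrals of such functions is weakly continuous. Non-doctrinaire priors are weakly dense. ∎

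### A.1 Proof of Proposition 1

Posteriors of non-doctrinaire priors are non-doctrinaire. If $D$ is dispensable at $c$, then at any such posterior a policy that begins with $s\in D$ earns at most $V^-$. At a higher fine it earns strictly less, so $s$ is never chosen.

Now suppose $D$ is needed at $(g,\beta)$. If some strategy in $T$ attained the maximum in the Bellman equation at every posterior of $g$, an optimal policy could avoid $D$. So there is a posterior at which all maximizers lie in $D$. Take it as the prior. Then every newborn agent uses $D$. ∎

### A.2 Proof of Proposition 2

Define losses by $\ell(t,\theta)=v-u(t,\theta)\ge0$ for $t\notin D$ and $\ell(s,\theta)=v-u(s,\theta)+c$ for $s\in D$. For $t\in T$ they lie in an interval $[\ell_0,\ell_1]$ with $\ell_0>0$. Statement (2) of the proposition clearly implies statement (3).

**(1) implies (2).** Fix a $v$-extension and $\beta$. Let $L_\theta(\sigma)$ be the expected discounted loss of policy $\sigma$ at $\theta$, and $L(g)$ the least prior expected loss among policies that avoid $D$. Fix $s\in D$. For $A\in\mathcal Q_s$, let $g(A)$ be its prior probability, $g_A$ the posterior, and $\sigma_A$ a policy that avoids $D$ and attains $L(g_A)$.

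Consider running the dominating replica and, if it reports $A$, starting $\sigma_A$ from the empty history. Since $N\ge1$ and losses are nonnegative, the loss at $\theta$ is at most $\ell(s,\theta)+\beta\sum_A\theta(A)L_\theta(\sigma_A)$. Integrating gives
$$
L(g)\le\int\ell(s,\theta)\,dg+\beta\sum_Ag(A)L(g_A).
$$
The function $L$ solves the Bellman equation with $D$ forbidden, so by this inequality it also solves the unrestricted one. That equation has a unique bounded solution, so $V=V^-$.

**(3) implies (1).** Suppose $s\in D$ is not $v$-dominated.

*Step 1: Reduction to finitely many parameters.* Let $y$ range over finite sequences of pairs $(t,B)$ with $t\in T$ and $B\in\mathcal Q_t$. Let $\theta(y)$ be the product of the probabilities of the events in $y$. Represent a plan in sequence form, by nonnegative weights $x(y,t)$ on playing $t$ and $x(y,A)$ on reporting $A$ after $y$. The weights sum to $1$ at the empty history, and to $x(y,t)$ at the history that extends $y$ by $(t,B)$. Every such array comes from a plan, which may never stop. These arrays form a convex set $X$ that is compact in the product topology.

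A plan's expected cost and report probabilities are
$$
C_\theta(x)=\sum_{y,t}x(y,t)\theta(y)\ell(t,\theta),\qquad O_\theta(x)(A)=\sum_yx(y,A)\theta(y).
$$
Both are affine in $x$, and $C_\theta$ is lower semicontinuous. On $\{C_\theta\le M\}$, the probability of more than $n$ plays is at most $M/(\ell_0n)$. So on this set $O_\theta$ sums to $1$, and it is continuous as a uniform limit of finite sums.

It follows that
$$
X_\theta=\{x:C_\theta(x)\le\ell(s,\theta)\text{ and }O_\theta(x)(A)=\theta(A)\text{ for all }A\}
$$
is compact. By assumption $\bigcap_{\theta\in\Theta}X_\theta$ is empty. Hence $\bigcap_{\theta\in F}X_\theta$ is empty for some finite $F$.

*Step 2: Separation.* Let $W$ consist of the real vectors $(o_\theta,k_\theta)_{\theta\in F}$ such that some $x$ has $O_\theta(x)=o_\theta$ and $C_\theta(x)\le k_\theta$ for all $\theta\in F$. This set is nonempty and convex, and it is closed by Step 1. It omits the point with $o_\theta(A)=\theta(A)$ and $k_\theta=\ell(s,\theta)$. So some linear functional has an infimum over $W$ strictly above its value at that point.

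The coefficient $\mu_\theta$ on $k_\theta$ is nonnegative, since $W$ is closed under increasing $k_\theta$. Since $k_\theta\ge0$ on $W$, we can raise these coefficients slightly and keep the strict separation. Normalize them to a full-support distribution $\mu$ on $F$, and write the coefficient on $o_\theta(A)$ as $\mu_\theta d(A,\theta)$. Each $o_\theta$ sums to $1$, so adding a constant lets us assume $0\le d\le\bar d$ for some $\bar d$. We obtain an $\eta>0$ such that every plan with finite cost on $F$ satisfies
$$
\sum_\theta\mu_\theta\Big[C_\theta(x)+\sum_AO_\theta(x)(A)\,d(A,\theta)\Big]\ge\rho+\eta, \tag{3}
$$
where $\rho=\sum_\theta\mu_\theta\big[\ell(s,\theta)+\sum_A\theta(A)d(A,\theta)\big]$.

*Step 3: A prior for $G^v$.* Label the bets with events of $s$, using each event at least once. For small $\epsilon>0$, set $\beta=1-\epsilon$ and $\kappa=\sqrt\epsilon\le\ell_0/2$. The prior draws $\theta$ from $\mu$. Given $\theta$, a bet labeled $A$ loses with probability $\kappa+\epsilon d(A,\theta)$.

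Subtract $\kappa$ from every period's loss, which does not affect comparisons. A bet labeled $A$ then has expected loss $\epsilon d(A,\theta)$. So playing $s$ once, and thereafter taking a bet labeled with the observed event, has loss at most $\rho$.

Suppose a policy $\sigma$ that avoids $D$ also has loss at most $\rho$. Let $t_0,t_1,\dots$ be its choices, and $A_n$ the label of $t_n$ when $t_n$ is a bet. Let $\tau$ be independent of everything else, with $\mathbb P(\tau=n)=\epsilon\beta^n$, so that $\mathbb P(\tau\ge n)=\beta^n$. The loss of $\sigma$ is $\mathbb EJ$, where
$$
J=\sum_{n\le\tau}\big(\ell(t_n,\theta)-\kappa\big)\mathbf 1\{t_n\in T\}+d(A_\tau,\theta)\mathbf 1\{t_\tau\notin T\}.
$$
Let $K$ count the $n\le\tau$ with $t_n\in T$. Then $\mathbb EK\le\bar K:=2\rho/\ell_0$ and $\mathbb P(t_\tau\in T)=\epsilon\,\mathbb EK$.

Fix an integer $M$. Run $\sigma$ through period $\tau$, but halt once it has made $M$ plays in $T$. Report $A_\tau$ if the run reaches a bet in period $\tau$, and a fixed event otherwise. Let $J'$ be the sum of $\ell(t,\theta)$ over this run's plays in $T$, plus the value of $d$ at its report. Then $0\le J'\le M\ell_1+\bar d$ and
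$$
J'\le J+M\kappa+\bar d\,\mathbf 1\{t_\tau\in T\text{ or }K\ge M\}.
$$
Therefore $\mathbb EJ'\le\rho+M\kappa+\bar d\bar K(\epsilon+1/M)$.

Now replace the result of each bet by a private coin toss that loses with probability $\kappa$. The procedure becomes a plan with at most $M$ plays, and the new expectation of $J'$ is the left side of (3). The divergence between the old and new joint laws of $\theta$, $\tau$, and the run is at most
$$
\mathbb E[\tau+1]\,\frac{(\epsilon\bar d)^2}{\kappa(1-\kappa)}=\frac{\sqrt\epsilon\,\bar d^{\,2}}{1-\kappa}.
$$
By Pinsker's inequality, for fixed $M$ the change in $\mathbb EJ'$ vanishes with $\epsilon$, uniformly in $\sigma$. Taking $M$ large and then $\epsilon$ small contradicts (3). So $V>V^-$ at this prior, and by Lemma 1, $D$ is not dispensable in $G^v$. ∎

### A.3 Proof of Proposition 3

(a) Given such an $\alpha$, draw $t$ from it, play $t$ once, and report the event of $s$ that contains the observation. This replica satisfies (1) for every $v$.

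Conversely, Proposition 2 gives a dominating replica for each $v$. Let $\alpha_v$ be the distribution of its first play, and $\bar u$ P1's highest payoff in $G$. By (1),
$$
0\le(v-\bar u)(\mathbb E_\theta N-1)\le u(\alpha_v,\theta)-u(s,\theta)+c.
$$
Take $v\to\infty$ along a sequence with $\alpha_v\to\alpha$. Then $\alpha$ satisfies the payoff inequality, and $\mathbb P_\theta(N>1)\to0$ for every $\theta$. Suppose an event $B$ of $t$ contains profiles $\omega,\omega'$ from different events of $s$. No report is correct against both, so the replica cannot stop after first playing $t$ and seeing $B$. Thus $\mathbb P_\omega(N>1)\ge\alpha_v(t)$, which forces $\alpha(t)=0$.

(b) The left side of (1) lies between $\ell_0\mathbb E_\theta N$ and $\ell_1\mathbb E_\theta N$. So $s$ is $v$-dominated at some fine if and only if it is replicable. Apply Proposition 2. ∎

### A.4 Proof of Proposition 4

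A *trial* is one play of a uniformly drawn $t\in T$.

**(a) Sufficiency.** We use Theorem 1 of Huber (2016). For $C>1$ and $\epsilon\in(0,1)$, it gives an algorithm that turns independent tosses of a coin with unknown bias $p\in[0,(1-\epsilon)/C]$ into one toss with bias $Cp$, using at most $9.5C/\epsilon$ tosses in expectation.

For each event $A$ of $s$, write $\mathbf 1_A=\sum\lambda^A_{t,B}\mathbf 1_B$, where the sum is over $t\in T$ and $B\in\mathcal Q_t$ with $B\subseteq A$. Choose $\Lambda\ge2$ with $|T|\,|\lambda^A_{t,B}|\le\Lambda$ for all $A,t,B$.

Fix $A$. Call a trial a *hit* if it observes some $B\subseteq A$, and give the hit the score $Z=|T|\lambda^A_{t,B}$. The probability $w$ of a hit is at most $\theta(A)$, and $\mathbb E_\theta[Z\mathbf 1\{\text{hit}\}]=\theta(A)$. So either $w=\theta(A)=0$, or the mean score of a hit is $r=\theta(A)/w\in[1,\Lambda]$.

When $w>0$, make an *input toss* by repeating trials until a hit and then declaring heads with probability $(1-Z/\Lambda)/2$. Its bias is $p=(1-r/\Lambda)/2\le(1-1/\Lambda)/2$, and it takes $1/w$ trials on average. Apply Huber's algorithm with $C=2$ and $\epsilon=1/\Lambda$, and reverse the result. This gives a toss with bias $r/\Lambda$. By Wald's identity it takes at most $19\Lambda/w$ trials on average.

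Now define an *$A$-toss*. Run one trial. If it is not a hit, return tails. If it is, return a fresh toss with bias $r/\Lambda$. The probability of heads is $\theta(A)/\Lambda$. The expected number of trials is at most $1+19\Lambda$, because the expensive step occurs only with probability $w$. Both statements also hold when $w=0$.

Finally, run a Bernoulli race as in Dughmi et al. (2017): repeatedly draw $A$ uniformly from $\mathcal Q_s$ and make an $A$-toss, and report the first $A$ that yields heads. Each round succeeds with probability $1/(|\mathcal Q_s|\Lambda)$. So $A$ is reported with probability $\theta(A)$, and $\mathbb E_\theta N\le|\mathcal Q_s|\Lambda(1+19\Lambda)$. This argument applies with any number of players.

**(a) Necessity.** If (2) fails for $A$, there is an $m\in\mathbb R^A$ with
$$
m(A)=1,\qquad m(B)=0\ \text{ for every }T\text{-event }B\subseteq A. \tag{4}
$$
Since $A\ne\Omega$, we can extend $m$ to $\Omega$ with $m(\Omega)=0$. Fix $k>\max_{\omega\in A}|m(\omega)|$. For small $\epsilon$, let $\theta$ put mass $k\epsilon$ on each point of $A$ and spread the rest uniformly outside $A$. Let $\theta'=\theta+\epsilon m$.

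A $T$-event inside $A$ has the same probability under $\theta$ and $\theta'$. The probabilities of any other $T$-event are bounded away from $0$ and differ by $O(\epsilon)$. So $\mathrm{KL}_t(\theta,\theta')=O(\epsilon^2)$ for $t\in T$, while
$$
\mathrm{KL}_s(\theta,\theta')\ge \mathrm{Hel}_s(\theta,\theta')\ge\Big(\sqrt{k|A|+1}-\sqrt{k|A|}\Big)^2\epsilon. \tag{5}
$$
A replica's report is a function of its record, so $\mathrm{KL}_s\le\mathbb E_\theta N\cdot\max_{t\in T}\mathrm{KL}_t$. Thus $\mathbb E_\theta N\to\infty$ as $\epsilon\to0$.

**(b)** Suppose $(s,\omega)$ reaches such an information set $h$ and no $(t,\omega)$ with $t\in T$ does. Let $\omega'$ differ from $\omega$ only at $h$. Every plan behaves identically against $\omega$ and $\omega'$, but they lie in different events of $s$. So $s$ has no replica.

Conversely, suppose the condition holds, and let $p_t(h)$ be the probability that $(t,\theta)$ reaches $h$. Averaging over $\omega$ gives $p_s(h)\le\sum_{t\in T}p_t(h)$ for each opponent information set $h$ with at least two actions.

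Construct a path from the root, following $s$ at P1's nodes and taking forced moves. At any other information set $h$, run fresh trials until one passes through $h$, and copy the action observed there. No path meets $h$ twice, so this action has the distribution that $\theta$ prescribes at $h$. The constructed path therefore has the law generated by $(s,\theta)$. It visits $h$ with probability $p_s(h)$, and then waits $|T|/\sum_{t\in T}p_t(h)$ trials on average. Each information set thus adds at most $|T|$ to $\mathbb E_\theta N$. ∎

### A.5 Proof of Proposition 5

Let $r(t,\theta)=\max_{t'\in T}u(t',\theta)-u(t,\theta)$. The *regret* of a policy is the expected discounted sum of $r$ and any fines. The category argument in the next lemma is in the spirit of Freedman (1965).

**Lemma 2.** *Suppose there are $s\in D$ and $a,b>0$ such that, for every small $\epsilon>0$, some $\theta,\theta'$ satisfy the following for all $t\in T$:*

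1. $r(t,\theta)+r(t,\theta')\ge a\epsilon^2$;
2. $\mathrm{KL}_t(\theta,\theta')\le b\epsilon^2\big(r(t,\theta)+\epsilon^2\big)$;
3. $\mathrm{Hel}_s(\theta,\theta')\ge a\epsilon$.

*Then $D$ is priceless.*

*Proof.* Set $\beta=1-\epsilon^4$ and $n=\lfloor\epsilon^{-4}/(4b)\rfloor$. For a policy that avoids $D$, let $R$ and $R'$ be its undiscounted regrets over the first $n$ periods at $\theta$ and $\theta'$. By condition 2, the divergence between the laws of these periods is at most $b\epsilon^2R+1/4$. If $R\le\epsilon^{-2}/(4b)$, their total variation distance is at most $1/2$, and condition 1 gives $R+R'\ge na\epsilon^2/2$. In either case $R+R'$ is at least a positive constant times $\epsilon^{-2}$. The same holds with discounting, since $\beta^n$ is bounded away from $0$.

Each difference $u(t,\cdot)-u(t',\cdot)$ is a polynomial on $\Theta$. Unless it vanishes identically, its zero set is closed and null. Densities that vanish near all these null sets are therefore dense in $L^1$. Let $g_0$ be one of them. There is an $r_0>0$ such that, on the support of $g_0$, each $r(t,\cdot)$ with $t\in T$ takes no value in $(0,r_0)$.

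Fix a fine and $w\in(0,1)$. Consider the prior with weight $1-w$ on $g_0$ and atoms of size $w/2$ at $\theta$ and $\theta'$. Every policy that avoids $D$ has prior expected regret at least a positive constant times $w\epsilon^{-2}$. Compare it with the following policy.

- Play $s$ for $n_s=\lceil8\log(1/\epsilon)/(a\epsilon)\rceil$ periods, and select whichever of $\theta,\theta'$ has the higher likelihood. At either atom, the error probability is at most $(1-\mathrm{Hel}_s/2)^{n_s}\le\epsilon^4$.
- Play each $t\in T$ for $O(\log(1/\epsilon))$ periods, so that by Hoeffding's inequality all average payoffs are within $r_0/5$ of their means with probability at least $1-\epsilon^4$. Retain the strategies whose average is within $r_0/2$ of the highest.
- Thereafter play a retained strategy, choosing one that is best in $T$ against the selected parameter if possible.

When the averages are accurate, every best strategy in $T$ is retained, and every retained strategy has $r<r_0$. So at both atoms and on the support of $g_0$, the last phase has zero regret with probability at least $1-2\epsilon^4$. Total regret is $O(\epsilon^{-1}\log(1/\epsilon))$, and $D$ is needed for all small $\epsilon$. By Lemma 1 this remains true, for given $\epsilon$, when the atoms are replaced by sufficiently concentrated densities. The resulting density is within $2w$ of $g_0$.

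Let $\mathcal U_j$ be the set of densities for which $D$ is needed at fine $j$ and some $\beta>1-1/j$. We have shown that it is dense, and it is open by Lemma 1. The densities whose zero set has measure below $1/j$ also form an open dense set. A density in all of these sets is positive almost everywhere, so it defines a non-doctrinaire prior. Since $D$ remains needed when the fine is lowered, $D$ is priceless. ∎

*Proof of Proposition 5.* (a) There is a full-support $\theta_0\in\Delta(\Omega)$ at which two strategies $t_1,t_2$ with different payoff functions are both best in $T$. Otherwise, by connectedness, one payoff function would be maximal on the whole interior, and $T$ would have a dominant strategy.

The difference $u(t_1,\cdot)-u(t_2,\cdot)$ is not constant, so some $e$ with $e(\Omega)=0$ has inner product $1$ with it. By hypothesis there is a vector $m$ with $m(B)=0$ for all $T$-events and $m(A)\ne0$ for some event $A$ of $s$. Scale it so that $\theta_0\pm m$ have full support, and let
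$$
\theta=\theta_0+m+\epsilon^2e,\qquad\theta'=\theta_0-m-\epsilon^2e.
$$
Payoffs are constant on events, so $m$ does not affect the payoffs of strategies in $T$. For $t\in T$,
$$
r(t,\theta)+r(t,\theta')\ge u(t_1,\theta)+u(t_2,\theta')-2u(t,\theta_0)\ge\epsilon^2.
$$
Also $\mathrm{KL}_t(\theta,\theta')=O(\epsilon^4)$, and $\mathrm{Hel}_s(\theta,\theta')$ is bounded away from $0$. Lemma 2 applies.

(b) Let $o\in T$ be uninformative. By Proposition 4, some event $A$ of $s$ violates (2). In both cases below, $o$ pays $0$, one other strategy $t\in T$ has payoffs to be specified, and all remaining strategies pay $-1$.

First suppose every strategy in $T$ has an event containing $\Omega\setminus A$. Then the span of the $T$-event indicators is generated by those inside $A$ and the constant function. If it contained $\mathbf 1_A$, evaluating outside $A$ would show that the constant has coefficient $0$, and (2) would hold. So part (a) applies once we give an informative $t$ the payoff $\mathbf 1_B-1/2$, where $B$ is one of its events.

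Otherwise, some $t\in T$ has an event $B$ with points $\omega_1\in B\setminus A$ and $\omega_2\notin B\cup A$. Let $\theta_0$ be uniform on $\Omega\setminus A$, and set $u(t,\cdot)=\mathbf 1_B-\theta_0(B)$. Define three vectors.

- Take $m$ as in (4), and extend it to have mass $0$ on every event of $t$. This is possible because the events of $t$ are disjoint, and each one not contained in $A$ has a point where $m$ is still free.
- Let $z$ equal $k>\max_A|m|$ on $A$, and extend it using $\omega_1,\omega_2$ so that $z(B)=z(\Omega)=0$.
- Let $e=\mathbf 1_{\{\omega_1\}}-\mathbf 1_{\{\omega_2\}}$.

For small $\epsilon$, the following are distributions:
$$
\theta=\theta_0+\epsilon z-\epsilon^2e,\qquad\theta'=\theta_0+\epsilon z+\epsilon m+\epsilon^2e.
$$
We have $u(t,\theta)=-\epsilon^2$ and $u(t,\theta')=\epsilon^2$, which gives condition 1 of Lemma 2. As in Appendix A.4, $T$-events inside $A$ have equal probabilities under $\theta$ and $\theta'$, and the others have probabilities bounded away from $0$. So $\mathrm{KL}_o=0$ and $\mathrm{KL}_t=O(\epsilon^4)$, while every other strategy in $T$ has divergence $O(\epsilon^2)$ and $r(\cdot,\theta)=1$. This gives condition 2. The calculation in (5) gives condition 3. ∎

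### A.6 Proof of Proposition 6

Under (i), a large fine makes the dominant strategy in $T$ optimal in every period.

By P2's perfect recall, all nodes of a P2 information set $h$ are preceded by the same P2 actions. So $(t,\omega)$ reaches $h$ if and only if $\omega$ takes those actions and $h$ can be reached using $t$. Hence (ii) is equivalent to the condition of Proposition 4(b) for all $s\in D$. If it holds, Proposition 3(b) supplies the fine.

If (ii) fails, the proof of Proposition 4(b) gives two profiles that are separated by an event of some $s\in D$ and by no $T$-event. If (i) also fails, Proposition 5(a) shows that $D$ is priceless, so no fine makes it dispensable. ∎

### A.7 Proof of Claim 1

For the replica in Section 3.1, the left side of (1) is $nv-1$ at every $\theta$, and the right side is $v+c$.

Now take any replica and any box $j$. Since $n\ge3$, each opening fails with positive probability when P2 is uniform on the boxes other than $j$. So the replica cannot report $j$ after a history of failures alone. As $j$ was arbitrary, it must wait for a success. When P2 is uniform on all boxes, this wait is unbounded and has mean $n$, and each play costs $v-1/n$. The left side of (1) is then at least $nv-1$.

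Finally, if $c>n-2$, apply Proposition 2 with $v$ close to $1$. ∎

### A.8 Proof of Claim 2

Write $H=1/(1-\beta)$, let $R_\theta(\sigma)$ be regret as in Appendix A.5, and let $\mathrm{kl}(p,q)$ be the divergence between coins with biases $p$ and $q$. Suppose that along some sequence $\beta\to1$ there are optimal policies $\sigma$ that avoid **Spy**.

Let $\theta^*=(1/8,1/8,3/4)$ and $I=\mathrm{kl}(3/4,1/2)\approx0.131$. For $\theta=(\theta_L,\theta_M,\theta_R)$ near $\theta^*$, define
$$
\rho(\theta)=\min\left\{\frac{1/10}{\mathrm{kl}(\theta_R,1/2)},\ \frac{1-2\theta_L}{\mathrm{kl}(\theta_L,1/2)}\right\}.
$$
This function is continuous near $\theta^*$. At $\theta^*$ the first term is below $1$ and the second is above $1$, so $\rho(\theta^*)=1/(10I)$.

*Step 1: For $\theta$ near $\theta^*$, $\liminf R_\theta(\sigma)/\log H\ge\rho(\theta)$.* We adapt the change of measure of Lai and Robbins (1985) and Graves and Lai (1997).

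Let $U'$ be a closed ball in the interior of the simplex on which **L** has probability above $1/2$. Consider playing **In** for $O(\log H)$ periods, committing to it forever if the frequency of **L** exceeds a threshold, and otherwise starting $\sigma$ afresh. By Hoeffding's inequality, we can make the probability of commitment at least $1-1/H$ on $U'$, and at most $1/H$ wherever **L** has probability at most $1/2$. Commitment causes no regret when **L** has probability above $1/2$. So this policy has regret $O(\log H)$ on $U'$, and at most that of $\sigma$ plus $O(\log H)$ elsewhere. Optimality of $\sigma$ gives $\int_{U'}R_{\theta'}(\sigma)\,dg(\theta')=O(\log H)$. Thus for each $\beta$ some $\theta'\in U'$ has $R_{\theta'}(\sigma)=O(\log H)$.

Let $n=\lfloor H/\log H\rfloor$, so $\beta^n\to1$. Let $E$ be the event that **Out** is played in at least half of the first $n$ periods. Then $\mathbb P_{\theta'}(E)=O((\log H)/n)$. We may restrict attention to subsequences with $R_\theta(\sigma)=O(\log H)$, along which $\mathbb P_\theta(E)\to1$. Let $n_{\rm Ask}$ and $n_{\rm In}$ be the expected numbers of plays of **Ask** and **In** in these periods at $\theta$. Then
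$$
n_{\rm Ask}\,\mathrm{kl}(\theta_R,\theta_R')+n_{\rm In}\,\mathrm{kl}(\theta_L,\theta_L')\ge \mathrm{kl}\big(\mathbb P_\theta(E),\mathbb P_{\theta'}(E)\big)\ge(1-o(1))\log H.
$$
Also $R_\theta(\sigma)\ge\beta^n\big(n_{\rm Ask}/10+(1-2\theta_L)n_{\rm In}\big)$. Taking $U'$ arbitrarily close to $(1/2,0,1/2)$ proves the bound.

*Step 2: A cheaper test.* For small $x>0$, set
$$
\Lambda=\tfrac1{10}\log(1/x)-\log2,\qquad a=\frac1{I+x/2},\qquad b=\frac{ax}{\Lambda}.
$$
Choose $x$ so that $\Lambda>20(1+c)I$. This implies $\rho_1:=a/10+(1+c)b<1/(10I)$.

The test plays **Ask** $\lceil a\log H\rceil$ times and **Spy** $\lceil b\log H\rceil$ times. It *passes* if the frequency of **R** in the first sample is at least $3/4-\xi$ and the frequency of **M** in the second is at least $1/10$.

Suppose $\theta_L\ge1/2$, so that $\theta_R\le1/2-\theta_M$.

- If $\theta_M\ge x$, Chernoff's bound shows that the test passes with probability at most $H^{-a\,\mathrm{kl}(3/4-\xi,\,1/2-x)}$.
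- If $\theta_M<x$, a **Spy** sample of size $j$ meets its threshold with probability at most $2^jx^{j/10}=e^{-j\Lambda}$. So the test passes with probability at most $H^{-a\,\mathrm{kl}(3/4-\xi,\,1/2)-b\Lambda}$.

The function $\mathrm{kl}(3/4,\cdot)$ is convex with slope $-1$ at $1/2$. So at $\xi=0$ both bounds are at most $H^{-a(I+x)}$, and $a(I+x)>1$. Fix $\xi>0$ small enough that both are at most $1/H$.

*Step 3: An improvement on $\sigma$.* Let $U$ be a small closed ball around $\theta^*$ on which Step 1 applies, $\rho(\theta)>\rho_1$, $\theta_R>3/4-\xi$, and $\theta_M>1/10$. Define $\hat\sigma$ as follows. Estimate $\theta$ from $\lceil\sqrt{\log H}\rceil$ plays each of **In** and **Ask**. If the estimate lies in $U$, run the test, and if it passes, play **Out** forever. In every other case start $\sigma$ afresh.

Let $p(\theta)$ be the probability that the test is run, $q(\theta)$ the probability that it is run and passes, and $\Gamma(\theta)=O(\log H)$ its undiscounted regret. By Step 2, mistaken commitment to **Out** contributes at most $1$ to regret. So
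$$
R_\theta(\hat\sigma)-R_\theta(\sigma)\le O\big(\sqrt{\log H}\big)+p(\theta)\Gamma(\theta)-q(\theta)R_\theta(\sigma).
$$
Divide by $\log H$. The result is bounded above uniformly in $\theta$. Outside $U$ we have $p(\theta)\to0$, so its limit superior is at most $0$. In the interior of $U$ we have $q(\theta)\to1$ and $\Gamma(\theta)/\log H\to\rho_1$, so its limit superior is at most $\rho_1-\rho(\theta)<0$.

The prior gives the interior of $U$ positive probability and its boundary probability $0$. By Fatou's lemma, $\hat\sigma$ eventually has strictly lower prior expected regret than $\sigma$, a contradiction. ∎
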